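\documentclass{autart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,enumitem}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\begin{document}
\begin{frontmatter}

\title{A note on the worst-case error of adaptive optimal identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies identifiers which minimize a weighted sum of losses of the residuals plus a positive definite and coercive prior term. We derive an error bound valid for every continuous nonnegative loss vanishing at zero, for arbitrary weights, and without persistence of excitation. It contains and sharpens the Input-to-State-Stability (ISS) bound of Bako (2023). When the losses, convex or not, are nondecreasing in the size of their argument, the worst-case error over the noise and the regressors obeys a lower bound of the same form, in which only absolute constants change. For $n$ parameters, this requires that excitation be prescribed on blocks of at least $2n$ samples, with upper and lower levels in a ratio of at least $2n$. Under exponential forgetting, ISS is shown to hold for all persistently exciting regressors if and only if the loss is positive definite and coercive. For even $\Kinf$ losses and a squared-norm prior, we also find the exact noise-free convergence rate and characterize the losses which have a linear noise gain, forget outliers in a fixed time, or track a drifting parameter.
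\end{abstract}

\end{frontmatter}

\section{Introduction}
An adaptive identifier revises its estimate of an unknown parameter each time a measurement arrives. One way to design it is to minimize, at every step, a discounted sum of losses of the past residuals. The quadratic loss gives recursive least squares (RLS), whose convergence and robustness are well documented \cite{Johnstone,Bruce,Lai}. Other losses are used to cope with impulsive noise, but the estimate then has no closed form, and it is less clear how the loss shapes the error.

Bako \cite{Bako} analyzed a whole class of such identifiers at once. His proof uses losses which are continuous, positive definite and symmetric, and which obey a generalized triangle inequality and a generalized homogeneity condition. Under persistence of excitation (PE), it yields an ISS-type \cite{Jiang} bound: the error is at most a $\Kinf$ function of the cost of the true parameter. That result does not tell whether its assumptions are needed, nor how far the bound is from the actual error.

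This note addresses both questions. Our main result, Theorem~\ref{thm:main}, is a two-sided estimate of the worst-case error. The upper bound needs none of the above structure on the loss of the residuals other than continuity, and it allows any weights and any excitation levels. Each noise sample enters it through the amount by which its loss can be reduced, which may be far smaller than the loss itself. The lower bound holds for losses which are nondecreasing in the size of their argument, under a width condition on the prescribed excitation (Definition~\ref{def:profile}). The two bounds are given by the same formula, with different absolute constants. Specializing to exponential forgetting, we determine exactly which continuous losses satisfy the bound of \cite{Bako} for all PE regressors (Theorem~\ref{thm:iss}). For even $\Kinf$ losses we obtain a noise gain which stays bounded as the forgetting factor tends to one (Corollary~\ref{cor:gain}) and, with a squared-norm prior, exact criteria for four finer properties (Theorem~\ref{thm:class}).

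Several ingredients have precedents. Comparing the cost of a minimizer with that of the true parameter, at a given distance from the latter, is standard in M-estimation \cite{Geer}. Kn\"ufer and M\"uller \cite[Prop.~7]{Knuefer} combine such a comparison with a weak triangle inequality to bound the error of discounted full information estimators. We use the same step, so the sufficiency part of Theorem~\ref{thm:iss}, taken alone, is close to their argument. Treating large and small noise samples differently is an idea from resilient batch estimation \cite{Han,Kircher}. The growth of the loss is known to govern breakdown points \cite{Huber,Mizera}, the effect of the chosen norm on worst-case identification is studied in \cite{Akcay}, and probabilistic guarantees for the Huber loss appear in \cite{Kim}. To our knowledge, matching bounds for general losses, and the converse statements proved here, are new. As in \cite{Bako}, the computation of the minimizers is not discussed.

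\paragraph{Notation}
We write $\Re_+=[0,\infty)$ and $(z)_+=\max(z,0)$. An arbitrary norm $\|\cdot\|$ is fixed on $\Re^n$; on $\Re$ it means the absolute value. By Auerbach's lemma \cite[Prop.~1.c.3]{LT}, there are bases $u_1,\ldots,u_n$ and $f_1,\ldots,f_n$ of $\Re^n$ such that $\|u_i\|=1$, $f_i^\top u_i=1$, $f_i^\top u_j=0$ for $i\neq j$, and $|f_i^\top\theta|\le\|\theta\|$ for all $\theta$. We keep them fixed. $\Kinf$ is the set of increasing homeomorphisms of $\Re_+$, and $\mathcal{KL}$ has its usual meaning \cite{Jiang}. A nondecreasing unbounded $g:\Re_+\to\Re_+$ which is positive on $(0,\infty)$ dominates the $\Kinf$ function $r\mapsto(1+r)^{-1}\int_0^rg$. A continuous nondecreasing $g$ with $g(0)=0$ is dominated by the $\Kinf$ function $r\mapsto g(r)+r$.

\section{Estimation setting}
The data obey
\begin{equation}\label{eq:system}
y_t=x_t^\top\theta^\circ+v_t,\qquad t\ge1,
\end{equation}
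with regressor $x_t\in\Re^n$, noise $v_t\in\Re$ and unknown parameter $\theta^\circ\in\Re^n$. Starting from a guess $\hat\theta_0$, the identifier selects any $\hat\theta_t\in\argmin_\theta V_t(\theta)$, where
\begin{equation}\label{eq:cost}
V_t(\theta)=w_0\psi_0(\theta-\hat\theta_0)+\sum_{k=1}^tw_k\psi(y_k-x_k^\top\theta).
\end{equation}
The weights $w_0>0$ and $w_1,\ldots,w_t\ge0$ may depend on $t$. The identifier of \cite{Bako} has $w_k=\lambda^{t-k}$ with $0<\lambda<1$. The estimation error is $\eta_t=\hat\theta_t-\theta^\circ$.

By a \emph{loss} we mean a continuous nonnegative function $\ell$ on $\Re$ or $\Re^n$ with $\ell(0)=0$. It is called
\begin{enumerate}[label=P\arabic*]
\item \emph{proper} if $\ell(e)>0$ for $e\neq0$ and $\ell(e)\to\infty$ as $\|e\|\to\infty$;
\item \emph{monotone} if $\ell(e)=\varphi(\|e\|)$ for some nondecreasing $\varphi$.
\end{enumerate}
Our only standing assumption is that \emph{$\psi$ is a loss and $\psi_0$ is a proper loss}. Then $V_t$ is continuous and coercive, so $\hat\theta_t$ exists. The losses used in \cite{Bako} are proper by Lemma~1 there. Monotone losses include the power, Huber and Cauchy losses, as well as dead-zone losses and bounded ones such as Tukey's.

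To a loss $\ell$ we attach the functions
$$
\lo\ell(r)=\inf_{\|e\|\ge r}\ell(e),\qquad
\up\ell(r)=\max_{\|e\|\le r}\ell(e),\qquad
\omega_\ell(d,h)=\max_{\|v\|\le d,\ \|e\|\le h}\big[\ell(v)-\ell(v-e)\big].
$$
Thus $\omega_\ell(d,h)$ is the most that a correction of size $h$ can save on a residual of size $d$. These functions are nondecreasing in each argument, and
\begin{equation}\label{eq:omega}
\up\ell(\min(d,h))\le\omega_\ell(d,h)\le\up\ell(d),
\end{equation}
the left inequality coming from the choice $e=v$. The first lemma replaces the generalized triangle inequality.

\begin{lem}\label{lem:upper}
Every loss $\ell$ satisfies, for all $v$ and $e$,
$$
\ell(v-e)-\ell(v)\ \ge\ \lo\ell(\|e\|/2)-2\min\big\{\ell(v),\,\omega_\ell(\|v\|,\|e\|)\big\}.
$$
\end{lem}
\begin{pf}
Write $\omega=\omega_\ell(\|v\|,\|e\|)$. One of $v$ and $v-e$ has norm at least $\|e\|/2$, so $\ell(v-e)+\ell(v)\ge\lo\ell(\|e\|/2)$. This settles the case $\ell(v)\le\omega$. If $\ell(v)>\omega$, then \eqref{eq:omega} forces $\|v\|>\|e\|$, and hence $\omega\ge\up\ell(\|e\|)\ge\lo\ell(\|e\|/2)$. Therefore $\ell(v-e)-\ell(v)\ge-\omega\ge\lo\ell(\|e\|/2)-2\omega$. \qed
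\end{pf}

For a lower bound it is not enough to exhibit a distant point which costs less than $\theta^\circ$, since a nonconvex $V_t$ could have a deeper well close to $\theta^\circ$. The next lemma builds a sample which favors the point $2s$ over the whole half-line $(-\infty,s]$.

\begin{lem}\label{lem:lower}
Let $\ell=\varphi(\|\cdot\|)$ be a monotone loss.
\begin{enumerate}[label=(\roman*)]
\item $\lo\ell=\up\ell=\varphi$, and $\omega_\ell(d,h+h')\le\omega_\ell(d,h)+\omega_\ell(d,h')$.
\item Given $s>0$, $d\ge0$ and $0\le z_-\le z_+$, there are $z\in[z_-,z_+]$ and $\nu\in[0,2d]$ such that
$$
\varphi(|\nu-z\sigma|)-\varphi(|\nu-2zs|)\ \ge\ \omega_\ell(d,z_+s)-2\varphi(2z_-s)\qquad\forall\sigma\le s.
$$
\end{enumerate}
\end{lem}
\begin{pf}
(i) The first claim is clear. The smallest value of $\|v-e\|$ over $\|e\|\le h$ is $(\|v\|-h)_+$, so
\begin{equation}\label{eq:omega-mono}
\omega_\ell(d,h)=\max_{0\le v\le d}\big[\varphi(v)-\varphi((v-h)_+)\big].
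\end{equation}
Subadditivity follows by splitting the descent from $v$ to $(v-h-h')_+$ at the point $(v-h)_+\le d$.

(ii) If $d<z_-s$, take $z=z_-$ and $\nu=0$. The left side is at least $-\varphi(2z_-s)$, and $\omega_\ell(d,z_+s)\le\varphi(d)\le\varphi(2z_-s)$, so the claim holds. Otherwise let $m=\min(d,z_+s)$ and $z=m/s\in[z_-,z_+]$. For $h=z_+s$, the bracket in \eqref{eq:omega-mono} is nondecreasing on $[0,m]$. Hence $\omega_\ell(d,z_+s)=\varphi(v)-\varphi(v-m)$ for some $v\in[m,d]$. Take $\nu=v+m$. Then $\nu-2zs=v-m\ge0$, while $\nu-z\sigma\ge v$ for all $\sigma\le s$. \qed
\end{pf}

\section{General convergence analysis}
We first describe the information carried by the regressors up to a fixed time $t$.

\begin{defn}\label{def:profile}
An \emph{excitation profile} is a partition of $\{1,\ldots,t\}$ into blocks $I_j$, together with numbers $0\le a_j\le b_j$. The regressors \emph{obey} the profile if
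\begin{equation}\label{eq:profile}
a_j\|\theta\|\le\max_{k\in I_j}|x_k^\top\theta|\le b_j\|\theta\|\qquad\forall j,\ \forall\theta\in\Re^n.
\end{equation}
The profile is \emph{wide} if $|I_j|\ge2n$ and $b_j\ge2na_j$ whenever $a_j>0$.
\end{defn}

Every regressor sequence obeys some profile, because $a_j=0$ is allowed. For $t\ge2n$, a profile can be made wide by merging blocks and increasing the $b_j$.

A vector $\delta=(\delta_0,\ldots,\delta_t)$ is an \emph{envelope} of the uncertainty if $\|\eta_0\|\le\delta_0$ and $|v_k|\le\delta_k$ for $1\le k\le t$. The \emph{worst-case error} $E_t(\delta)$ is the supremum of $\|\eta_t\|$ over all regressors obeying the profile, all uncertainties with envelope $\delta$, and all minimizers. With $\lo w_j=\min_{k\in I_j}w_k$, define
\begin{align}
G_t(r)&=w_0\lo\psi_0(r/2)+\sum_j\lo w_j\,\lo\psi(a_jr/2),\label{eq:G}\\
N_t(r,\delta)&=w_0\,\omega_{\psi_0}(\delta_0,r)+\sum_j\sum_{k\in I_j}w_k\,\omega_\psi(\delta_k,b_jr),\label{eq:N}\\
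R_t(c,\delta)&=\sup\big\{r\ge0:\ G_t(r)\le c\,N_t(r,\delta)\big\}.\label{eq:R}
\end{align}
In words, $G_t(r)$ is what the excitation charges for an error of size $r$, and $N_t(r,\delta)$ is what such an error can save by fitting the uncertainty. The number $R_t(c,\delta)$ is finite, since $G_t(r)\to\infty$ as $r\to\infty$ while $N_t$ is bounded in $r$.

\begin{thm}\label{thm:main}
Fix a time $t$, the weights in \eqref{eq:cost}, and an excitation profile.
\begin{enumerate}[label=(\roman*)]
\item Let $\psi$ be any loss and $\psi_0$ any proper loss. If the regressors obey the profile and $\delta$ is an envelope, then
\begin{equation}\label{eq:main}
G_t(\|\eta_t\|)\le2\min\big\{V_t(\theta^\circ),\ N_t(\|\eta_t\|,\delta)\big\}.
\end{equation}
In particular, $E_t(\delta)\le R_t(2,\delta)$.
\item If moreover $\psi$ and $\psi_0$ are monotone and the profile is wide, then for every $\delta\in\Re_+^{t+1}$,
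\begin{equation}\label{eq:two-sided}
\frac18\,R_t\Big(\frac1{33},\frac\delta2\Big)\ \le\ E_t(\delta)\ \le\ R_t(2,\delta).
\end{equation}
The lower bound holds whichever minimizer is selected.
\end{enumerate}
\end{thm}
\begin{pf}
By \eqref{eq:system},
\begin{equation}\label{eq:shift}
V_t(\theta^\circ+\eta)=w_0\psi_0(\eta-\eta_0)+\sum_{k=1}^tw_k\psi(v_k-x_k^\top\eta).
\end{equation}
(i) Let $r=\|\eta_t\|$. Apply Lemma~\ref{lem:upper} to $\psi_0$ with $(v,e)=(-\eta_0,-\eta_t)$ and to $\psi$ with $(v,e)=(v_k,x_k^\top\eta_t)$. Take the weighted sum, and use $V_t(\hat\theta_t)\le V_t(\theta^\circ)$ and $|x_k^\top\eta_t|\le b_jr$ for $k\in I_j$. This gives
$$
w_0\lo\psi_0(r/2)+\sum_{k=1}^tw_k\lo\psi(|x_k^\top\eta_t|/2)\le2\min\{V_t(\theta^\circ),N_t(r,\delta)\}.
$$
Each block contains an index $k$ with $|x_k^\top\eta_t|\ge a_jr$, so the left side is at least $G_t(r)$.

(ii) Let $r>0$ satisfy $33\,G_t(r)\le N_t(r,\delta)$, and put $s=r/8$. It suffices to construct regressors obeying the profile and an uncertainty with envelope $2\delta$ for which every minimizer has $\|\eta_t\|>s$. Write $\psi_0=\varphi_0(\|\cdot\|)$, and set $\mu_k=w_k\omega_\psi(\delta_k,b_js)$ for $k\in I_j$.

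\emph{Choice of the data.} In each block with $a_j>0$, pick an index of weight $\lo w_j$ and call it the \emph{anchor}. Among the other indices of that block, call \emph{reserved} $n-1$ indices with the smallest $\mu_k$. There are at least $2(n-1)$ candidates, so
\begin{equation}\label{eq:half}
\sum_{k\ \mathrm{not\ reserved}}\mu_k\ \ge\ \frac12\sum_{k=1}^t\mu_k.
\end{equation}
Give the reserved indices of $I_j$ the regressors $2na_jf_2,\ldots,2na_jf_n$ and zero noise. For every index $k\in I_j$ which is not reserved, apply Lemma~\ref{lem:lower}(ii) to $\psi$ with $d=\delta_k$ and $z_+=b_j$, taking $z_-=2a_j$ if $k$ is an anchor and $z_-=0$ otherwise. With the resulting pair $(z_k,\nu_k)$, set $x_k=z_kf_1$ and $v_k=\nu_k$. Finally, apply the lemma to $\psi_0$ with $d=\delta_0$ and $z_-=z_+=1$, and set $\eta_0=\nu_0u_1$. This uncertainty has envelope $2\delta$.

\emph{The profile is obeyed.} The upper bound in \eqref{eq:profile} follows from $z_k\le b_j$ and $2na_j\le b_j$. Suppose $a_j>0$, and let $M=\max_{k\in I_j}|x_k^\top\theta|$. The anchor and the reserved indices give
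$$
\|\theta\|\le\sum_{i=1}^n|f_i^\top\theta|\le\frac M{2a_j}+\frac{(n-1)M}{2na_j}\le\frac M{a_j}.
$$

\emph{Location of the minimizers.} Let $\|\eta\|\le s$, so that $\sigma=f_1^\top\eta\le s$. We compare \eqref{eq:shift} at $\eta$ and at $2su_1$, term by term. A reserved sample has zero loss at $2su_1$. Any other sample has residual $\nu_k-z_k\sigma$ at $\eta$ and $\nu_k-2z_ks$ at $2su_1$. The prior loss is at least $\varphi_0(|\nu_0-\sigma|)$ at $\eta$ and equals $\varphi_0(|\nu_0-2s|)$ at $2su_1$. By Lemma~\ref{lem:lower}(ii) and \eqref{eq:half},
\begin{align*}
V_t(\theta^\circ+\eta)-V_t(\theta^\circ+2su_1)
&\ge w_0\big[\omega_{\psi_0}(\delta_0,s)-2\varphi_0(2s)\big]+\frac12\sum_{k=1}^t\mu_k-2\sum_j\lo w_j\psi(4a_js)\\
&\ge\frac12N_t(s,\delta)-2G_t(r).
\end{align*}
By Lemma~\ref{lem:lower}(i), $N_t(s,\delta)\ge N_t(r,\delta)/8\ge33\,G_t(r)/8$. The difference is therefore at least $G_t(r)/16$, which is positive because $w_0>0$ and $\psi_0$ is proper. Hence no minimizer lies within distance $s$ of $\theta^\circ$. \qed
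\end{pf}

The constants in \eqref{eq:two-sided} do not depend on the losses, the dimension, the norm, the weights, the profile or the time. Some of them sit inside $R_t$, so the ratio of the two sides need not be bounded for every loss. It is bounded for powers $p>1$, for which the worst-case error can be written down, with or without PE.

\begin{cor}\label{cor:power}
Let $\psi=|\cdot|^p$ and $\psi_0=\|\cdot\|^p$ with $p>1$, and let the profile be wide. Put $A=w_0+\sum_j\lo w_ja_j^p$, $\beta_0=1$, and $\beta_k=b_j$ for $k\in I_j$. Then $E_t(\delta)$ lies between two positive multiples, depending only on $p$, of
\begin{equation}\label{eq:power}
\min_{S\subset\{0,\ldots,t\}}\Big[\Big(\frac1A\sum_{k\notin S}w_k\delta_k^p\Big)^{1/p}+\Big(\frac1A\sum_{k\in S}w_k\beta_k\delta_k^{p-1}\Big)^{1/(p-1)}\Big].
\end{equation}
\end{cor}
\begin{pf}
For both losses, \eqref{eq:omega-mono} and convexity give $\omega(d,h)=d^p-(d-h)_+^p$, which lies between $d^{p-1}\min(d,h)$ and $p$ times this quantity. Let $P_S$ and $Q_S$ be the two sums in \eqref{eq:power}. Then $N_t(r,\delta)$ is within a factor $p$ of $\min_S(P_S+Q_Sr)$, while $G_t(r)=A(r/2)^p$. For $c>0$, the set $\{r\ge0:Ar^p\le c(P_S+Q_Sr)\}$ is an interval $[0,r_S]$, and $r_S$ is comparable to $(P_S/A)^{1/p}+(Q_S/A)^{1/(p-1)}$ with constants depending only on $c$ and $p$. Intersect these intervals over $S$ and apply \eqref{eq:two-sided}, noting that \eqref{eq:power} is homogeneous of degree one in $\delta$. \qed
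\end{pf}

A bound in terms of $V_t(\theta^\circ)$, such as that of \cite{Bako}, corresponds to the single choice $S=\emptyset$.

\section{Convergence under persistence of excitation}
From now on $w_k=\lambda^{t-k}$ for $0\le k\le t$, with $0<\lambda\le1$.

\begin{defn}\label{def:PE}
For $0<a\le b$ and an integer $T\ge1$, let $\X(a,b,T)$ be the set of sequences $\{x_t\}$ such that
$$
a\|\theta\|\le\max_{\tau<k\le\tau+T}|x_k^\top\theta|\le b\|\theta\|\qquad\forall\tau\ge0,\ \forall\theta\in\Re^n.
$$
A sequence is \emph{PE} if it belongs to one of these sets.
\end{defn}

This agrees with the loss-dependent condition of \cite{Bako} and, on taking $\psi(e)=e^2$, with the classical one.

\begin{lem}\label{lem:PE}
Let $\psi$ be proper. A sequence is PE if and only if there are $T$ and $\alpha,\beta\in\Kinf$ such that $\alpha(\|\theta\|)\le\sum_{k=\tau+1}^{\tau+T}\psi(x_k^\top\theta)\le\beta(\|\theta\|)$ for all $\tau$ and $\theta$.
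\end{lem}
\begin{pf}
On $\X(a,b,T)$ the sum lies between $\lo\psi(a\|\theta\|)$ and $T\up\psi(b\|\theta\|)$, which provides $\alpha$ and $\beta$. Conversely, let $\|\theta\|=1$ and $m=\max_{\tau<k\le\tau+T}|x_k^\top\theta|$. Then $\lo\psi(m)\le\beta(1)$ and $T\up\psi(m)\ge\alpha(1)$. These inequalities confine $m$ to a fixed interval $[a,b]$ with $a>0$, and homogeneity concludes. \qed
\end{pf}

At time $t$, a sequence of $\X(a,b,T)$ obeys the following profile. The blocks $I_j=\{t-jT+1,\ldots,t-(j-1)T\}$, $1\le j\le\lfloor t/T\rfloor$, have levels $(a,b)$, and the leftover indices, if any, form a block with levels $(0,b)$. We use this profile in the rest of the section, so that
\begin{equation}\label{eq:GPE}
G_t(r)=\lambda^t\lo\psi_0(r/2)+W_t\lo\psi(ar/2),\qquad W_t=\sum_{j=1}^{\lfloor t/T\rfloor}\lambda^{jT-1}.
\end{equation}

\begin{lem}\label{lem:sliding}
Let $\psi$ and $\psi_0$ be monotone, $T\ge2n$ and $b\ge2na$. Then \eqref{eq:two-sided} remains true when the regressors in the definition of $E_t$ are restricted to $\X(a,b,T)$.
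\end{lem}
\begin{pf}
In the proof of Theorem~\ref{thm:main}(ii), take as anchors the indices congruent to $t+1$ modulo $T$. Among the other $T-1$ residue classes, reserve $n-1$ whole classes with the smallest totals of $\mu_k$, and assign to them the regressors $2naf_2,\ldots,2naf_n$, one per class. Inequality \eqref{eq:half} still holds, so the comparison of costs is unchanged. For $k>t$, keep these regressors on the reserved classes, and use $2af_1$ on the anchor class and $0$ elsewhere. Every window of length $T$ meets every class, so the sequence lies in $\X(a,b,T)$. \qed
\end{pf}

The conclusion of the main theorem of \cite{Bako} is that there exists $\xi\in\Kinf$ with
\begin{equation}\label{eq:bako}
\|\eta_t\|\le\xi^{-1}\Big[2\lambda^t\psi_0(\theta^\circ-\hat\theta_0)+2\sum_{k=1}^t\lambda^{t-k}\psi(v_k)\Big].
\end{equation}
We say that the identifier is ISS if $\|\eta_t\|\le\zeta(\|\eta_0\|,t)+\gamma(\sup_k|v_k|)$ for some $\zeta\in\mathcal{KL}$ and $\gamma\in\Kinf$. In both properties the functions may depend on the regressor sequence, and the inequality must hold for all $t$, all $\theta^\circ$ and $\hat\theta_0$, all noise sequences and all minimizers.

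\begin{thm}\label{thm:iss}
Let $\lambda<1$, let $\psi$ be any loss and let $\psi_0$ be proper. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\psi$ is proper;
\item for every PE sequence, \eqref{eq:bako} holds with some $\xi\in\Kinf$;
\item for every PE sequence, the identifier is ISS.
\end{enumerate}
Moreover, a bounded regressor sequence for which \eqref{eq:bako} holds is necessarily PE.
\end{thm}
\begin{pf}
(a)$\Rightarrow$(b). Treating $t<T$ and $t\ge T$ separately in \eqref{eq:GPE}, we get $G_t(r)\ge\lambda^{T-1}\min\{\lo\psi_0(r/2),\lo\psi(ar/2)\}$. The right side dominates some $\xi\in\Kinf$, and \eqref{eq:main} gives \eqref{eq:bako}.

(b)$\Rightarrow$(c). The bracket in \eqref{eq:bako} is at most $2\lambda^t\up\psi_0(\|\eta_0\|)+2\up\psi(\sup_k|v_k|)/(1-\lambda)$. Use $\xi^{-1}(s+s')\le\xi^{-1}(2s)+\xi^{-1}(2s')$, and dominate $\up\psi_0$ and $\up\psi$ by $\Kinf$ functions.

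(c)$\Rightarrow$(a). Suppose $\psi(e)=0$ for some $e\neq0$. Let the regressors cycle through $f_1,\ldots,f_n$, with zero noise and $\eta_0=-eu_1$. Then $V_t(\hat\theta_0)=0$, so $\hat\theta_t=\hat\theta_0$ is admissible for all $t$, contrary to (c). Thus $\psi$ is positive definite.

Suppose next that $\psi(e_j)\le M$ along a sequence with $1\le|e_j|\to\infty$. Choose $T>n$ with $M\lambda^{T-1}/(1-\lambda^T)\le\psi(1)/4$. Start from $\eta_0=0$, zero noise, and the $T$-periodic regressors $f_1,\ldots,f_n,0,\ldots,0$. At multiples $t_1<t_2<\cdots$ of $T$, change the data to $x_{t_j}=-f_1/e_j$ and $v_{t_j}=1$. The sequence remains PE. Now evaluate $V_{t_j}$ at $\theta^\circ-e_ju_1$. The unchanged samples contribute at most $MW_{t_j}\le\psi(1)/4$, and sample $t_j$ contributes zero. The prior and the samples $t_1,\ldots,t_{j-1}$ have losses independent of $t_j$. Choosing the $t_j$ inductively large enough, we make their weighted sum at most $\psi(1)/4$. It follows that
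$$
\psi\big(1+f_1^\top\eta_{t_j}/e_j\big)\le V_{t_j}(\hat\theta_{t_j})\le\psi(1)/2 .
$$
If $\{\eta_t\}$ were bounded, the left side would tend to $\psi(1)>0$. So a bounded noise produces an unbounded error, contrary to (c).

Finally, let $|x_k^\top\theta|\le b\|\theta\|$ for all $k$ and $\theta$, and suppose that $\{x_t\}$ is not PE. For every $T$ there are then $t\ge T$ and a unit vector $\theta^\circ$ such that $|x_k^\top\theta^\circ|\le1/T$ for $t-T<k\le t$. Take $\hat\theta_0=0$ and $v_k=-x_k^\top\theta^\circ$. All outputs vanish, so $\hat\theta_t=0$ and $\|\eta_t\|=1$. However,
$$
V_t(\theta^\circ)\le\lambda^T\up\psi_0(1)+\frac{\up\psi(1/T)+\lambda^T\up\psi(b)}{1-\lambda},
$$
which tends to zero as $T\to\infty$. This rules out \eqref{eq:bako}. \qed
\end{pf}

Symmetry, generalized homogeneity and the generalized triangle inequality are thus all superfluous for \eqref{eq:bako}. We now turn to quantitative properties. Call $\psi$ an \emph{even $\Kinf$ loss} if it is even and its restriction to $\Re_+$ is in $\Kinf$, and let $\psi^{-1}$ be the inverse of that restriction. Define the \emph{noise gain} $\Gamma(d)$ as the supremum of $\limsup_{t\to\infty}\|\eta_t\|$ over all regressors in $\X(a,b,T)$, all $\eta_0$, all noise with $\sup_k|v_k|\le d$, and all minimizers.

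\begin{cor}\label{cor:gain}
Let $\psi$ be an even $\Kinf$ loss and $0<\lambda\le1$. Put $K=\sum_{i=0}^{T-1}\lambda^{-i}$ and $K'=\sum_{i=n}^{T-1}\lambda^{-i}$. Then
$$
\Gamma(d)\le\frac1a\Big[d+\psi^{-1}\big(K\psi(d)\big)\Big].
$$
If $T\ge2n$ and $b>4na$, then $K'\ge K/2$ and
$$
\Gamma(d)\ge\frac1{4a}\,\psi^{-1}\big(K'\psi(d/2)\big).
$$
\end{cor}
\begin{pf}
Each full block contains a residual of size at least $a\|\eta_t\|-d$ at $\hat\theta_t$. Hence
$$
W_t\,\psi\big((a\|\eta_t\|-d)_+\big)\le V_t(\theta^\circ)\le\lambda^t\psi_0(-\eta_0)+\psi(d)\sum_{k=1}^t\lambda^{t-k}.
$$
The upper bound follows from $\lambda^t/W_t\to0$ and $W_t^{-1}\sum_k\lambda^{t-k}\to K$.

For the lower bound, $K'\ge K/2\ge1$ because $\lambda^{-i}$ is nondecreasing in $i$. Let $d>0$ and denote the claimed bound by $s^*$, so that $s^*\ge d/(8a)$. Take $s<s^*$ close enough to $s^*$ that $d/(2s)\le b$. Let $\eta_0=0$ and use $T$-periodic data. Each period starts with the regressors $2af_1,2naf_2,\ldots,2naf_n$ and zero noise. It ends with $T-n$ samples having regressor $(d/(2s))f_1$ and noise $d$. As in the proof of Theorem~\ref{thm:main}, this sequence is in $\X(a,b,T)$. When $T$ divides $t$, the noisy samples have total weight $K'W_t$, so for $\|\eta\|\le s$,
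$$
V_t(\theta^\circ+\eta)\ge K'W_t\psi(d/2),\qquad V_t(\theta^\circ+2su_1)=W_t\psi(4as)+\lambda^t\psi_0(2su_1).
$$
Since $\psi(4as)<K'\psi(d/2)$, we get $\|\eta_t\|>s$ for all large such $t$. Let $s\uparrow s^*$. \qed
\end{pf}

The asymptotic bound in \cite{Bako} diverges as $\lambda\to1$, whereas $K$ tends to $T$. The last theorem identifies the feature of the loss which is responsible for each of four properties.

\begin{thm}\label{thm:class}
Let $\lambda<1$, let $\psi$ be an even $\Kinf$ loss, and let $\psi_0=\gamma_0\|\cdot\|^2$ with $\gamma_0>0$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Linear gain.} One has $\sup_{d>0}\Gamma(d)/d<\infty$ for every $(a,b,T)$ if and only if there is $L>0$ such that $\psi(Lr)\ge2\psi(r)$ for all $r\ge0$.

\item \emph{Outliers.} Say that outliers are forgotten in a fixed time if, for every $(a,b,T)$, there are an integer $D$ and a finite function $B$ such that
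$$
\|\eta_t\|\le B\big(\|\eta_0\|,\max_{t-D<k\le t}|v_k|\big)\qquad\forall t\ge D,
$$
for all regressors in $\X(a,b,T)$ and all noise sequences. This holds if and only if there is $C$ such that
\begin{equation}\label{eq:incr}
\psi(v+h)-\psi(v)\le C\psi(h)\qquad\forall v\ge0,\ \forall h\ge1.
\end{equation}

\item \emph{Tracking.} Replace $\theta^\circ$ in \eqref{eq:system} by $\theta_t^\circ$. The error $\hat\theta_t-\theta_t^\circ$ is bounded for all PE regressors, all bounded noise and all $\{\theta_t^\circ\}$ with bounded increments if and only if $r^{-1}\log\psi(r)\to0$ as $r\to\infty$.

\item \emph{Noise-free rate.} Let $p=\limsup_{r\downarrow0}\log\psi(r)/\log r$. For every PE sequence, zero noise and every $\eta_0\neq0$,
$$
\limsup_{t\to\infty}\|\eta_t\|^{1/t}=
\begin{cases}0,&p\le1,\\ \lambda^{1/(p-1)},&1<p<\infty,\\ 1,&p=\infty.\end{cases}
$$
Moreover, $\eta_t=0$ for all large $t$ if and only if $\liminf_{r\downarrow0}\psi(r)/r>0$.
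\end{enumerate}
\end{thm}
\begin{pf}
(i) If $L$ exists and $2^m\ge K$, then $\psi(L^md)\ge K\psi(d)$, and Corollary~\ref{cor:gain} gives $\Gamma(d)\le(1+L^m)d/a$. Conversely, take $T=2n+1$ and $b>4na$, so that $K'\ge2$. If $\Gamma(d)\le Cd$, the same corollary gives $2\psi(d/2)\le\psi(4aCd)$. Thus $L=8aC$ works.

(ii) By \eqref{eq:omega-mono}, $\Omega(h):=\sup_d\omega_\psi(d,h)=\sup_{v\ge0}[\psi(v+h)-\psi(v)]$. Assume \eqref{eq:incr}, put $C'=\lceil2b/a\rceil C$, and choose $D\ge T$ with $4C'\lambda^D\le(1-\lambda)\lambda^{T-1}$. Let $t\ge D$ and suppose that $r=\|\eta_t\|\ge2/a$. Subadditivity gives $\Omega(br)\le C'\psi(ar/2)$. Hence the samples $k\le t-D$ contribute at most $\frac12\lambda^{T-1}\psi(ar/2)$ to $2N_t$. Using \eqref{eq:main} with $\delta_0=\|\eta_0\|$ and $\delta_k=|v_k|$, and bounding the other terms by \eqref{eq:omega}, we obtain
$$
\tfrac12\lambda^{T-1}\psi(ar/2)\le2\gamma_0\|\eta_0\|^2+2\sum_{k=t-D+1}^t\psi(v_k).
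$$
Together with the alternative $r<2/a$, this provides $B$.

If \eqref{eq:incr} fails, then $\limsup_{r\to\infty}\Omega(r)/\psi(r)=\infty$, because $\Omega$ is nondecreasing. Take $(a,b,T)=(2,4n,2n)$ and any $D$. There are arbitrarily large $r$ for which some $d$ satisfies $\lambda^D\omega_\psi(d,r)\ge66\psi(r)/(1-\lambda)$. By \eqref{eq:GPE}, $G_t(r)\le2\psi(r)/(1-\lambda)$ for some large $t>D$. Let $\delta_{t-D}=d$, and let the other entries of $\delta$ be zero. Then $33\,G_t(r)\le N_t(r,\delta)$, so $E_t(2\delta)\ge r/8$ by Lemma~\ref{lem:sliding}. Here $\eta_0$ and the last $D$ noise samples vanish, so $B(0,0)$ cannot be finite.

(iii) Let $|v_k|\le d$ and $\|\theta_k^\circ-\theta_{k-1}^\circ\|\le\Delta$. At time $t$, the data satisfy \eqref{eq:system} with the constant parameter $\theta_t^\circ$ and a noise bounded by $d+b\Delta(t-k)$. By Theorem~\ref{thm:iss},
$$
\xi(\|\hat\theta_t-\theta_t^\circ\|)\le2\gamma_0\lambda^t\big(\|\hat\theta_0-\theta_0^\circ\|+t\Delta\big)^2+2\sum_{i\ge0}\lambda^i\psi(d+b\Delta i).
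$$
The right side is bounded in $t$ when $\log\psi(r)=o(r)$.

Conversely, fix $\Delta>0$. Let the regressors cycle through $f_1,\ldots,f_n$, with $\theta_k^\circ=k\Delta u_1$, $\hat\theta_0=0$ and zero noise, and suppose that $\|\hat\theta_t-\theta_t^\circ\|\le M$ for all $t$. Keeping only the first sample in $V_t(\hat\theta_t)$, we get for large $t$
$$
\lambda^t\psi\big((t-1)\Delta-M\big)\le V_t(\hat\theta_t)\le V_t(t\Delta u_1/2)\le C_1\psi(t\Delta/2).
$$
The last step uses that all residuals at $t\Delta u_1/2$ have size at most $t\Delta/2$ and that $\lambda^tt^2$ is bounded. For large $r$, the choice $t=\lceil(r+M)/\Delta\rceil+1$ satisfies $t\Delta/2\le2r/3$. Therefore
$$
\log\psi(r)\le\log\psi(2r/3)+\kappa r+C_2,\qquad\kappa=\Delta^{-1}\log(1/\lambda),
$$
with $C_2$ independent of $r$. Iterating yields $\log\psi(r)\le3\kappa r+O(\log r)$. As $\Delta$ is arbitrary and $\psi(r)\to\infty$, the claim follows.

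(iv) Put $\rho=\|\eta_0\|$ and $r_t=\|\eta_t\|$. For $0\le h\le\rho$,
\begin{align*}
V_t(\hat\theta_t)&\ge W_t\psi(ar_t)+\lambda^t\gamma_0(\rho^2-2\rho r_t),\\
V_t(\theta^\circ+h\eta_0/\rho)&\le\psi(bh)/(1-\lambda)+\lambda^t\gamma_0(\rho^2-\rho h).
\end{align*}
Since $\hat\theta_t$ is a minimizer,
\begin{equation}\label{eq:rate}
W_t\psi(ar_t)+\lambda^t\gamma_0\rho h\le2\lambda^t\gamma_0\rho r_t+\psi(bh)/(1-\lambda).
\end{equation}
Let $\chi(\varepsilon)=\max\{r\in[0,1]:\psi(r)\le\varepsilon r\}$, which tends to zero with $\varepsilon$. By Theorem~\ref{thm:iss}, $r_t\to0$. Set $c_1=(1-\lambda)\gamma_0\rho/(2b)$ and $c_2=2\gamma_0\rho\lambda^{1-T}/a$. Using \eqref{eq:rate} first with $h=\chi(c_1\lambda^t)/b$ and then with $h=0$, we find that for all large $t$
\begin{equation}\label{eq:chi}
\frac{\chi(c_1\lambda^t)}{4b}\le r_t\le\frac{\chi(c_2\lambda^t)}a.
\end{equation}
Now $\chi(\varepsilon)=0$ for some $\varepsilon>0$ exactly when $\liminf_{r\downarrow0}\psi(r)/r>0$. This proves the last assertion.

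If $q>\max(p,1)$, then $\psi(r)\ge r^q$ near zero, so $\chi(\varepsilon)\le\varepsilon^{1/(q-1)}$ for small $\varepsilon$. By \eqref{eq:chi}, $\limsup r_t^{1/t}\le\lambda^{1/(q-1)}$. If $1<q<p$, there are $h_j\downarrow0$ with $\psi(h_j)\le h_j^q$. Let $t_j$ be the largest integer with $c_1\lambda^{t_j}\ge h_j^{q-1}$. Then $\chi(c_1\lambda^{t_j})\ge h_j>(c_1\lambda^{t_j+1})^{1/(q-1)}$, so $\limsup r_t^{1/t}\ge\lambda^{1/(q-1)}$. Finally, $\limsup r_t^{1/t}\le1$ since $r_t\to0$. Letting $q$ tend to $\max(p,1)$ completes the proof. \qed
\end{pf}

\paragraph{Example 1}
Let $\lambda<1$, $\psi_0=\gamma_0\|\cdot\|^2$, $T\ge2n$ and $b>4na$. For $\psi(e)=|e|^p$ with $p>0$, the noise gain equals $K^{1/p}d/a$ up to factors depending only on $p$. The function $\xi$ computed in \cite[Example~1]{Bako} guarantees the noise-free rate $\lambda^{1/\max(p,2)}$. The true rate is $\lambda^{1/(p-1)}$ when $p>1$, which is the familiar RLS rate for $p=2$. When $p\le1$, convergence occurs in finite time and outliers are forgotten in a fixed time.

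\paragraph{Example 2}
In the same setting, the Huber loss has rate $\lambda$ and satisfies the criteria (i)--(iii) of Theorem~\ref{thm:class}. The Cauchy loss $\log(1+e^2)$ violates generalized homogeneity, yet it satisfies \eqref{eq:bako}. It also satisfies \eqref{eq:incr} with $C=2$, since $1+(v+h)^2\le2(1+v^2)(1+h^2)$. Its noise gain, however, lies between multiples of $d^{K'}$ and $d^K$ for large $d$. The loss $\cosh(e)-1$ violates the generalized triangle inequality. It gives ISS with a linear gain, but it fails to track some parameters with bounded increments. No bounded loss gives ISS for all PE regressors, although Theorem~\ref{thm:main} still applies to such losses.

\section{Conclusion}
We have bounded the error of an adaptive optimal identifier through a scalar inequality which balances the cost of an error against the savings it can make on the uncertainty. The bound holds for every loss, given a proper prior term. For monotone losses and wide excitation profiles, it cannot be improved in the worst case except by changing absolute constants. Under exponential forgetting and PE, the sufficient conditions of \cite{Bako} are replaced by a necessary and sufficient one, and for even $\Kinf$ losses with a squared-norm prior the rate, the linearity of the gain, the response to outliers and the tracking ability can be read off the loss. We have not obtained a matching lower bound for losses which are not monotone or for profiles which are not wide, and the constants in \eqref{eq:two-sided} have not been optimized.

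\end{document}
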